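# How Small Can the Disturbance Be? Tight Exponents for Improvement and Regret in the Data Interaction Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In the data interaction game of McCamish, Ghadakchi, Termehchy and Touri, a database management system (DBMS) learns to interpret the queries of a user who is also learning. Their main theorem says that a Roth–Erev rule raises the payoff in conditional expectation, up to a summable *disturbance*. We determine how small this disturbance can be if the DBMS must also have low regret without knowing the horizon.

Suppose the DBMS has logarithmic regret against fixed users with unique best replies. If its disturbance is $O(t^{-\rho})$ with $3/2\le\rho<2$, its best possible worst-case regret exponent is exactly $\rho-1$. If its disturbance is $O(t^{-2})$, the order given by the original proof when rewards accumulate linearly, its worst-case regret is $\Omega(T/\log^2T)$. More generally, we find all achievable triples of exponents for fixed-user regret, worst-case regret and disturbance.

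The upper bounds hold in every finite game against arbitrary users. The lower bounds hold in one game with three intents, two queries, graded rewards and query-specific candidate answers. They need only a Roth–Erev user, whose initial weights and update schedule are chosen for the horizon.

## 1 Introduction

A keyword query can express several information needs, and a DBMS has to learn from feedback which one is meant. McCamish et al. [1] give evidence that users learn at the same time, and that the reinforcement model of Roth and Erev [2] describes them well. They propose the same kind of rule for the DBMS and prove that each update satisfies

$$E[\text{payoff after the update}\mid\text{past}]\ \ge\ \text{payoff before it}-\beta_t,$$

where the disturbance $\beta_t$ is summable. Their proof gives $\beta_t$ of order $t^{-2}$ when rewards accumulate linearly.

This theorem does not say how fast the DBMS learns. The baseline in [1], UCB-1 [3], has logarithmic regret against a fixed user. Other bandit algorithms combine logarithmic regret with regret $O(\sqrt T)$ against a changing user [5]. One would like to add both properties to the theorem of [1] and keep its small disturbance.

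We show that this is impossible, even against the user model of [1]. The table gives the best worst-case regret exponent under disturbance $O(t^{-\rho})$, where $\varphi=(1+\sqrt5)/2$.

| Disturbance exponent | With logarithmic regret against fixed users with unique best replies | Without that requirement |
|---|---|---|
| $1<\rho\le3/2$ | $1/2$ | $1/2$ |
| $3/2\le\rho\le\varphi$ | $\rho-1$ | $\rho-1$ |
| $\varphi\le\rho<2$ | $\rho-1$ | $\varphi-1$ |
| $\rho\ge2$ | none below $1$ | $\varphi-1$ |

Our contributions are as follows.

- In Section 3 we prove a regret lower bound for every DBMS algorithm and every disturbance sequence. A Roth–Erev user gives up a useless query only gradually. Her remaining use of it keeps one answer to another query slightly inferior. Exploring that answer again lowers the payoff, so the DBMS must pay for exploration out of its disturbance.
- In Section 4 we give, for each $b\in[1/2,1)$, an algorithm with worst-case regret $O(T^b)$, disturbance $O(t^{-1-b})$ and logarithmic regret against fixed users with unique best replies. A second algorithm covers the cases in which no disturbance is needed.
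- In Section 5 we show that these bounds determine the whole achievable region of exponents.

## 2 Framework

### 2.1 Intents, Queries and Strategies

A game has finitely many intents $i$, with prior $\pi$, and finitely many queries $j$. As in [1, Section 2.4], each query has a finite nonempty set $L_j$ of candidate interpretations. The DBMS must return one of them. Interpretation $\ell$ gives intent $i$ the reward $r_{i\ell}\in[0,1]$. Let $N=\sum_j|L_j|$.

A user strategy $U$ gives the probability $U_{ij}$ of query $j$ for intent $i$. A DBMS strategy $D$ gives a distribution $D_j$ on each $L_j$. The common payoff is

$$u(U,D)=\sum_j\sum_{\ell\in L_j}y_{j\ell}D_{j\ell},\qquad y_{j\ell}=\sum_i\pi_iU_{ij}r_{i\ell}.$$

### 2.2 Interaction

In round $t=1,2,\dots$, an intent, a query and an answer are drawn using $\pi$, $U(t)$ and $D(t)$. The DBMS sees the query, the answer and the reward, and then chooses $D(t+1)$. It may use its whole history and private randomness, but it is not given a horizon.

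Let $\mathcal F_t$ be the history at the start of round $t$, including $U(t)$ and $D(t)$. A general user may choose $U(t)$ in any way from the past. A *strict fixed user* keeps one strategy, under which each query $j$ has a unique candidate maximizing $y_{j\ell}$.

A *Roth–Erev user* has positive weights $W_{ij}$ and plays $U_{ij}=W_{ij}/\sum_kW_{ik}$. As in [1, Section 4.3], the players adapt at different times. The user has a deterministic set of rounds, called her schedule. Each of these rounds is followed by one extra interaction, which the DBMS answers with its current strategy but does not learn from. The user adds the reward of that interaction to the weight of the intent–query pair used. Time and regret count only the DBMS's rounds.

### 2.3 Improvement and Regret

**Definition 1.** An algorithm has *disturbance* $(\beta_t)$, a sequence of nonnegative numbers, if for every user and every $t$,

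$$E[u(U(t),D(t+1))\mid\mathcal F_t]\ \ge\ u(U(t),D(t))-\beta_t.\tag{1}$$

Remark 1 treats random disturbances. The *regret* against a user at time $T$ is

$$\max_{D^*}\ E\sum_{t=1}^T\big[u(U(t),D^*)-u(U(t),D(t))\big].$$

The maximum is attained by a pure strategy. We write $\mathrm{Reg}^{\rm RE}(T)$ for the supremum of the regret over Roth–Erev users, that is, over initial weights and schedules.

## 3 A Lower Bound for Roth–Erev Users

### 3.1 The Game

The game $G$ has two queries. Query $q_1$ has candidates $A$ and $B$, and query $q_2$ has the single candidate $C$. The DBMS may know the prior and the rewards, which are as follows.

| Intent | Prior | $A$ | $B$ | $C$ |
|---|---|---|---|---|
| 1 | $1/5$ | $1/2$ | $1$ | $0$ |
| 2 | $2/5$ | $1/2$ | $1$ | $0$ |
| 3 | $2/5$ | $1/2$ | $0$ | $0$ |

A DBMS strategy is described by the probability $p_t$ of answering $q_1$ with $B$. Let $P=\sum_{t\le T}p_t$.

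We consider users who submit $q_1$ for the three intents with probabilities

$$U_1=1-x_t,\qquad U_2=\tfrac14+\theta,\qquad U_3=\tfrac34-\theta,\tag{2}$$

where $0\le x_t\le1/2$ and $|\theta|\le1/8$. For these strategies,

$$y_{1A}-y_{1B}=\frac{2U_3-2U_2-U_1}{10}=\frac{x_t-4\theta}{10}.\tag{3}$$

Let $\bar U$ be the strict fixed user with $x_t=1/2$ and $\theta=0$. By (3), the regret against her is

$$R(T)=\frac1{20}\sum_{t\le T}E\,p_t.$$

### 3.2 Analysis

Large initial weights make a Roth–Erev user behave like a fixed one.

**Lemma 1.** *Modify a Roth–Erev user by holding some rows of her strategy at constant values. The regret against the modified user at time $T$ is at most $\mathrm{Reg}^{\rm RE}(T)$.*

*Proof.* Replace each constant row $(U_{ij})_j$ by a learning row with initial weights $\lambda U_{ij}+1$. During the first $T$ rounds, this row stays within $O(T/\lambda)$ of the constant one. Hence the two processes can be coupled so that their at most $2T$ interactions agree with probability $1-O(T^2/\lambda)$. Let $\lambda\to\infty$. ∎

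The DBMS can learn about $\theta$ only by answering $B$.

**Lemma 2.** *Consider users of the form (2) whose first row is constant or follows the Roth–Erev rule, with a specification that does not depend on $\theta$. Then*

$$|E_\theta P-E_0P|\le T|\theta|\sqrt{E_0P}.$$

*Proof.* Record the observations and private randomness of the DBMS, together with the sequence $(x_t)$. Given the record so far, the law of the next query does not depend on $\theta$, because $U_2+U_3=1$. The same holds for the answer, the rewards of $A$ and $C$, and the update of $x_t$.

Only two outcomes of a round have probabilities that depend on $\theta$. They are $(q_1,B,1)$ and $(q_1,B,0)$, with probabilities

$$p_t\frac{U_1+2U_2}5\ge\frac{3p_t}{20}\qquad\text{and}\qquad p_t\frac{2U_3}5\ge\frac{p_t}4.$$

Each differs by $2p_t|\theta|/5$ from its value at $\theta=0$. Kullback–Leibler divergence is at most $\chi^2$ divergence, so the round contributes at most

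$$\frac{4\theta^2}{25}\Big(\frac{20}3+4\Big)p_t\le2\theta^2p_t.$$

By the chain rule, the laws of the record satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le2\theta^2E_0P$. By Pinsker's inequality, their total variation distance is at most $|\theta|\sqrt{E_0P}$. The claim follows because $0\le P\le T$. ∎

The usual two-point argument now gives a bound that does not involve the disturbance.

**Lemma 3.** *Every algorithm for $G$ has $\mathrm{Reg}^{\rm RE}(T)\ge\sqrt T/60$.*

*Proof.* Take $x_t=0$ and $\theta=1/(8\sqrt T)$. By (3), the regrets against the users $\theta$ and $-\theta$ sum to

$$\tfrac{2\theta}5\big(T-E_\theta P+E_{-\theta}P\big).$$

Lemma 2 gives $E_\theta P-E_{-\theta}P\le T/4$. So the sum is at least $3\sqrt T/80$, and Lemma 1 completes the proof. ∎

The main lower bound depends on the disturbance only through

$$H(T)=\sum_{t\le T}t\beta_t.$$

**Theorem 1.** *Let an algorithm for $G$ have disturbance $(\beta_t)$. For integers $S\ge1$ and $T\ge3$, put $Q=1+R(2S)+H(T)$. If*

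$$80Q\le S\qquad\text{and}\qquad 2\cdot10^5\,SQ\ln^2T\le T,\tag{4}$$

*then $\mathrm{Reg}^{\rm RE}(T)\ge S\ln T$.*

*Proof.* **The users.** Against $\bar U$ we have $\sum_{t\le2S}Ep_t=20R(2S)$. So some $s\in\{S+1,\dots,2S\}$ has $Ep_s\le20R(2S)/S$.

Hold rows 2 and 3 constant as in (2). Let row 1 follow the Roth–Erev rule, with initial weights $(S,S)$ and schedule $\{s,s+1,\dots\}$. The weight on $q_2$ never changes, because $C$ gives no reward. If $Z_t$ is the weight on $q_1$, then $x_t=S/(S+Z_t)\le1/2$. When $\theta=0$, this user agrees with $\bar U$ through round $s$.

**The speed of her learning.** Rewards are at most 1, so for $t\ge s$,

$$\frac1{x_t}\le\frac{2S+t-s}S\le\frac{2t}S.\tag{5}$$

In each extra interaction, intent 1 occurs and uses $q_1$ with conditional probability at least $1/10$. Its weight then grows by at least $1/2$, whichever answer is returned. Thus $Z_{s+k}$ stochastically dominates $S+Y/2$, where $Y$ is binomial with parameters $k$ and $1/10$. Therefore

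$$E_\theta x_{s+k}\le E\frac{2S}{Y+1}\le\frac{20S}{k+1}.$$

For every $\theta$, it follows that

$$\sum_{t\le T}E_\theta x_t\le S+20S(1+\ln T)\le40S\ln T.\tag{6}$$

**Exploration remains rare.** Let $\theta=0$. By (3), inequality (1) reads

$$E_0[p_{t+1}\mid\mathcal F_t]\le p_t+\frac{10\beta_t}{x_t}.$$

By (5), for $t\ge s$,

$$E_0p_{t+1}\le E_0p_t+\frac{20\,t\beta_t}S.\tag{7}$$

Hence $E_0p_t\le20Q/S$ for $s\le t\le T$. There are at most $T-S$ such rounds. The earlier rounds contribute at most $20R(2S)\le20Q$ to $E_0P$. So

$$E_0P\le\frac{20QT}S\le\frac T4.$$

**A better answer goes unnoticed.** Put $\theta=25S\ln T/T$, which is less than $1/8$ by (4). Again by (4),

$$\theta^2E_0P\le\frac{12500\,SQ\ln^2T}T\le\frac1{16}.$$

Lemma 2 now gives $E_\theta P\le T/2$. Compare the DBMS with the strategy that always answers $q_1$ with $B$. By (3) and (6), the regret is at least

$$E_\theta\sum_{t\le T}(1-p_t)\frac{4\theta-x_t}{10}\ \ge\ \frac{\theta T}5-4S\ln T\ =\ S\ln T.$$

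Lemma 1 transfers this bound to $\mathrm{Reg}^{\rm RE}(T)$. ∎

**Corollary 1.** *If an algorithm for $G$ has disturbance $O(t^{-2})$ and $R(T)=O(\log T)$, then $\mathrm{Reg}^{\rm RE}(T)=\Omega(T/\log^2T)$.*

*Proof.* We have $Q=O(\log T)$ uniformly in $S\le T$. Take $S=\lfloor cT/\ln^3T\rfloor$ for a small enough constant $c>0$. Then (4) holds for all large $T$. ∎

**Remark 1 (random disturbances).** The disturbance enters the proof only in (7), and the bound (5) is deterministic. So Theorem 1 also holds for random $\beta_t\ge0$. In $H(T)$, replace $\beta_t$ by a common bound on its expectation against the users (2) with $\theta=0$.

This covers the guarantee proved in [1, Section 4.2]. In $G$, the error term there is $O(\bar R(t)^{-2})$, where $\bar R(t)$ is a positive constant plus the reward collected on $q_1$. The query $q_2$ contributes no error, since it has one candidate. Each round adds to $\bar R$ an amount in $[0,1]$ with conditional mean at least $1/5$. Azuma's inequality then gives $E\bar R(t)^{-2}=O(t^{-2})$. Corollary 1 therefore applies to any algorithm that satisfies the inequality of [1] with this error term and has $R(T)=O(\log T)$.

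## 4 Learning Algorithms for the DBMS

Theorem 1 leaves the DBMS two options. It can spend disturbance to bring neglected answers back, or it can neglect answers more slowly. We obtain an algorithm for each option from one scheme.

The linear update and the potential argument follow Zimmert and Marinov [6]. The two algorithms differ in their choice of rate and bonus.

### 4.1 A Reinforcement Scheme

For each $t$, choose a *rate* $h_t:(0,1]\to(0,1/40]$ and a *bonus* $v_t:(0,1]\to[0,1]$. Put $g_t(x)=x^2h_t(x)$. We require $g_t$ to be continuous and piecewise continuously differentiable, with

$$1\le\frac{xg_t'(x)}{g_t(x)}\le4.\tag{8}$$

The scheme is as follows.

a. Let each $D_j(1)$ be uniform on $L_j$.

b. After round $t$, with reward $r$, update every query $j$. Write $p=D_j(t)$, $g_\ell=g_t(p_\ell)$, $v_\ell=v_t(p_\ell)$ and $w_\ell=g_\ell/\sum_kg_k$. Set

$$z_\ell=\frac r{p_\ell}\,\mathbf 1\{\text{the query was }j\text{ and the answer was }\ell\}+v_\ell,$$

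$$D_{j\ell}(t+1)=p_\ell+g_\ell\Big(z_\ell-\sum_kw_kz_k\Big).$$

The scheme needs to know only the candidate sets.

The step in row $j$ is $X=Mz$, where $M_{\ell k}=g_\ell(\mathbf 1\{k=\ell\}-w_k)$. The matrix $M$ is symmetric and its rows sum to zero. For any vector $f$,

$$0\le f^\top Mf=\sum_\ell g_\ell\Big(f_\ell-\sum_kw_kf_k\Big)^2\le\sum_\ell g_\ell f_\ell^2.\tag{9}$$

Also $E[X\mid\mathcal F_t]=M(y+v)$, where $y=(y_{j\ell})_\ell$ is computed from $U(t)$.

### 4.2 Analysis of the Scheme

**Lemma 4.** *In every row,*

$$|X_\ell|\le2h_t(p_\ell)\,p_\ell\le\frac{p_\ell}{20},\qquad E[X_\ell^2\mid\mathcal F_t]\le12\,h_t(p_\ell)\,g_\ell\,p_\ell(1-p_\ell).$$

*The rows of $D(t)$ remain positive probability vectors, and (1) holds with*

$$\beta_t=\frac N4\sup_x g_t(x)v_t(x)^2.$$

*Proof.* Let $p_{\max}=\max_kp_k$. By (8), $g_t(x)/x$ is nondecreasing, so $w_k\le p_k/p_{\max}$. Consequently $|M_{\ell k}|/p_k\le g_\ell/p_\ell$ for every $k$. Moreover,

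$$\sum_k|M_{\ell k}|=2g_\ell(1-w_\ell),\qquad |(Mv)_\ell|=g_\ell\Big|\sum_{k\ne\ell}w_k(v_\ell-v_k)\Big|\le g_\ell(1-w_\ell).$$

Thus $|X_\ell|\le g_\ell/p_\ell+g_\ell\le2h_t(p_\ell)p_\ell$. Since the entries of $X$ sum to zero, the new row is a positive probability vector.

The pair $(j,k)$ occurs with probability at most $p_k$. Hence $E[|X_\ell|\mid\mathcal F_t]\le3g_\ell(1-w_\ell)$.

We also have $1-w_\ell\le2(1-p_\ell)$. This is immediate if $p_\ell\le1/2$. Otherwise $p_{\max}>1/2$, and we sum $w_k\le2p_k$ over $k\ne\ell$. Multiplying the bounds on $|X_\ell|$ and on its expectation gives the second-moment bound.

Finally, the expected change in the payoff from row $j$ is

$$y^\top M(y+v)=(y+v/2)^\top M(y+v/2)-\tfrac14v^\top Mv.$$

By (9), this is at least $-\frac14\sum_\ell g_\ell v_\ell^2$. Sum over the rows. ∎

To bound the regret, define for $c,x\in(0,1]$

$$F_t(c,x)=\int_c^x\frac{\xi-c}{g_t(\xi)}\,d\xi\ \ge0,$$

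set $F_0=F_1$, and let

$$\Lambda_t(c,x)=36\,c(1-x)h_t(x)+(x-c)v_t(x)+F_t(c,x)-F_{t-1}(c,x).$$

**Lemma 5.** *Let $D^*$ be a pure strategy, let $\delta\in(0,1]$, and put $c_{j\ell}=(1-\delta)D^*_{j\ell}+\delta D_{j\ell}(1)$. Against any user, the regret with respect to $D^*$ is at most*

$$\delta T+\sum_{j,\ell}F_1\big(c_{j\ell},D_{j\ell}(1)\big)+\sum_{t\le T}\sum_{j,\ell}E\,\Lambda_t\big(c_{j\ell},D_{j\ell}(t)\big).$$

*Proof.* Write $e(\xi)=\xi g_t'(\xi)/g_t(\xi)$. By (8), for almost every $\xi$,

$$\partial_\xi^2F_t(c,\xi)=\frac{1-e(\xi)+e(\xi)c/\xi}{g_t(\xi)}\le\frac{4c}{\xi g_t(\xi)}.$$

Fix a row. For $\xi\ge19p_\ell/20$, condition (8) gives

$$\xi g_t(\xi)\ge(19/20)^5p_\ell g_\ell\ge\tfrac23p_\ell g_\ell.$$

By Taylor's formula and Lemma 4,

$$F_t(c_\ell,p_\ell+X_\ell)\le F_t(c_\ell,p_\ell)+\frac{p_\ell-c_\ell}{g_\ell}X_\ell+\frac{3c_\ell X_\ell^2}{p_\ell g_\ell}.$$

Since $\sum_\ell(p_\ell-c_\ell)=0$, the linear terms sum to $\sum_\ell(p_\ell-c_\ell)z_\ell$. This has conditional mean $\sum_\ell(p_\ell-c_\ell)(y_\ell+v_\ell)$. By Lemma 4, the quadratic term has conditional mean at most $36c_\ell(1-p_\ell)h_t(p_\ell)$.

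Let $\Phi_t(D)=\sum_{j,\ell}F_t(c_{j\ell},D_{j\ell})$. Summing over the rows and rearranging gives

$$u(U(t),c)-u(U(t),D(t))\le\Phi_{t-1}(D(t))-E[\Phi_t(D(t+1))\mid\mathcal F_t]+\sum_{j,\ell}\Lambda_t\big(c_{j\ell},D_{j\ell}(t)\big).$$

Take expectations and sum over $t$. The potentials telescope, and $\Phi_T\ge0$. Replacing $c$ by $D^*$ costs at most $\delta$ per round. ∎

Below, $d_t$ denotes the sum of $D_{j\ell}(t)$ over the pairs not used by $D^*$, so $d_t\le N$. Writing $x=D_{j\ell}(t)$ and $c=c_{j\ell}$, we have

$$\begin{aligned}x\le d_t,\quad c\le\delta&\qquad\text{if }D^*_{j\ell}=0,\\ 1-x\le d_t,\quad1-c\le\delta&\qquad\text{if }D^*_{j\ell}=1.\end{aligned}\tag{10}$$

Now suppose that the user is strict and fixed and that $D^*$ is the best response to her. Let $\Gamma>0$ be a lower bound on the margin in $y_{j\ell}$ by which each best candidate beats the others. Then

$$\text{regret}\ \ge\ \Gamma\sum_{t\le T}E\,d_t.\tag{11}$$

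### 4.3 Spending the Disturbance

Fix $b\in[1/2,1)$. The algorithm *Selective-Bonus* uses

$$h_t(x)=\min\Big\{\frac1{40},\frac1{\sqrt{tx}}\Big\},\qquad v_t(x)=40\,h_t(x)\,\mathbf 1\{x\le\varepsilon_t\},\qquad\varepsilon_t=\tfrac12t^{1-2b}.$$

Condition (8) holds because the ratio there is $2$ or $3/2$. Only rarely returned answers receive a bonus. These are the answers that need it most, and helping them causes the least disturbance.

**Theorem 2.** *In every game, Selective-Bonus has disturbance $400Nt^{-1-b}$. Its regret against every user is $O(T^b)$, with a constant depending only on $N$. Its regret against each strict fixed user is $O(\log T)$.*

*Proof.* **Disturbance.** For $x\le\varepsilon_t$,

$$\tfrac14g_t(x)v_t(x)^2=400x^2h_t(x)^3\le400\sqrt x\,t^{-3/2}\le400\,t^{-1-b}.$$

For larger $x$ the left side is zero. Apply Lemma 4.

**The terms $\Lambda_t$.** We have $1/g_t(\xi)=\max\{40\xi^{-2},\sqrt t\,\xi^{-3/2}\}$. From $t-1$ to $t$, this increases by at most $t^{-1/2}\xi^{-3/2}$, and it does not change if $\xi\le1600/t$. Integrating gives

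$$F_t(c,x)-F_{t-1}(c,x)\le\begin{cases}2(c-x)h_t(x)\le2c(1-x)h_t(x)&\text{if }x\le c,\\ 2(\sqrt x-\sqrt c)/\sqrt t&\text{if }x>c.\end{cases}$$

Therefore

$$\Lambda_t(c,x)\le c\big[38(1-x)h_t(x)-v_t(x)\big]+xv_t(x)+\frac{2(\sqrt x-\sqrt c)^+}{\sqrt t}.$$

We bound the three terms using (10).

- The first is nonpositive if $x\le\varepsilon_t$. Otherwise $h_t(x)\le\sqrt2\,t^{b-1}$, and the term is at most $54t^{b-1}c(1-x)\le54t^{b-1}d_t+54\delta$.
- The second vanishes unless $x\le1/2$. In that case $x\le d_t$ in both lines of (10), so the term is at most $40\sqrt{d_t/t}$.
- The third is at most $2\sqrt{d_t/t}$ if $D^*_{j\ell}=0$, and at most $2\delta$ otherwise.

**Regret.** Since $g_1(\xi)=\xi^2/40$, the initial entries satisfy

$$F_1(c,x)=40\big[\ln(x/c)+c/x-1\big]\le40\big[\ln(1/\delta)+N\big].$$

Take $\delta=1/T$ in Lemma 5. For a constant $K$ depending only on $N$,

$$\text{regret}\le K(1+\ln T)+K\sum_{t\le T}E\Big[t^{b-1}d_t+\sqrt{d_t/t}\Big].\tag{12}$$

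As $d_t\le N$ and $b\ge1/2$, this is $O(T^b)$.

For a strict fixed user, we apply the self-bounding argument used in [5]. Since $b<1$, we have $Kt^{b-1}\le\Gamma/4$ for all but finitely many $t$. Also,

$$K\sqrt{d_t/t}\le\frac{\Gamma d_t}4+\frac{K^2}{\Gamma t}.$$

By (11), the right side of (12) is at most $O(\log T)$ plus half the regret. So the regret is $O(\log T)$. ∎

The disturbance is summable. Against a fixed user, $u(U,D(t))+\sum_{k<t}\beta_k$ is therefore a bounded submartingale, and the payoff converges almost surely, as it does in [1].

### 4.4 Neglecting Answers More Slowly

Fix $a\in(0,\varphi-1]$, and put $\kappa=a/(1-a)$ and $\sigma=a/(1+a)$. The algorithm *Damped* uses

$$h_t(x)=\tfrac1{40}\min\{x^\kappa,t^{-\sigma}\},\qquad v_t=0.$$

Condition (8) holds because $\kappa\le\varphi<2$.

**Theorem 3.** *In every game, Damped has zero disturbance. Its regret against every user is $O(T^{1/(1+a)})$, with a constant depending only on $N$ and $a$. Its regret against each strict fixed user is $O(T^a)$.*

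*Proof.* The disturbance is zero by Lemma 4.

We have $1/g_t(\xi)=40\xi^{-2}\max\{\xi^{-\kappa},t^\sigma\}$. From $t-1$ to $t$, this increases by at most $40\xi^{-2}t^{\sigma-1}$, and it does not change if $\xi\le t^{-\sigma/\kappa}$. Since $\sigma-1+\sigma/\kappa=-\sigma$, integration gives

$$F_t(c,x)-F_{t-1}(c,x)\le40\,|x-c|\,t^{-\sigma}.$$

By (10), $\Lambda_t\le41t^{-\sigma}(d_t+\delta)$.

Next, $g_1(\xi)=\xi^{2+\kappa}/40$, and the initial entries have $x\ge1/N$ and $c\ge\delta/N$. Thus $F_1(c,x)\le40c^{-\kappa}/\kappa$ if $c\le x$, and $F_1(c,x)\le40N^{2+\kappa}$ otherwise.

Take $\delta=T^{a-1}$, so that $\delta T=\delta^{-\kappa}=T^a$. By Lemma 5, for a constant $K$ depending only on $N$ and $a$,

$$\text{regret}\le KT^a+K\sum_{t\le T}t^{-\sigma}E\,d_t.$$

Since $a\le1/(1+a)=1-\sigma$, this is $O(T^{1/(1+a)})$.

For a strict fixed user, $Kt^{-\sigma}\le\Gamma/2$ for all but finitely many $t$. By (11), the regret is at most $O(T^a)$ plus half of itself. ∎

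## 5 Trade-off Analysis

**Definition 2.** Let $a,b\in(0,1]$ and $\rho\in(1,\infty]$. An algorithm *achieves* $(a,b,\rho)$ in a game if:

- (i) its regret against each strict fixed user is $O(T^a)$, with a constant that may depend on the user;
- (ii) its regret is $O(T^b)$ uniformly over all users;
- (iii) it has disturbance $O(t^{-\rho})$, which means zero disturbance when $\rho=\infty$.

**Theorem 4.** *The following are equivalent.*

1. *We have $b\ge1/2$, and*
$$\rho\le1+b\qquad\text{or}\qquad b\,(1+\min\{a,b\})\ge1.$$
2. *In every game, $(a,b,\rho)$ is achieved by an algorithm that knows only the candidate sets.*
3. *In the game $G$, some algorithm satisfies (i) and (iii) and has $\mathrm{Reg}^{\rm RE}(T)=O(T^b)$.*

*Proof.* Put $a'=\min\{a,b\}$.

*1 implies 2.* Suppose that $b(1+a')\ge1$. Run Damped with parameter $\min\{a',\varphi-1\}$, which is at most $a$. Its worst-case exponent is either $1/(1+a')\le b$, or $\varphi-1\le a'\le b$. If instead $b(1+a')<1$, then $b<1$ and $\rho\le1+b$, and Theorem 2 applies.

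*2 implies 3.* This is immediate.

*3 implies 1.* Lemma 3 gives $b\ge1/2$. Suppose that $\rho>1+b$ and $b(1+a')<1$. Then $b<1$, so after decreasing $\rho$ we may assume $1+b<\rho<2$. Choose $\zeta$ with

$$b<\zeta<\min\Big\{\rho-1,\ \frac1{1+a'}\Big\},$$

and let $S=\lceil T^\zeta\rceil$.

By (i) and Lemma 1, $R(2S)=O(S^{a'})$. Also $H(T)=O(T^{2-\rho})$. Hence

$$Q=O\big(T^{\zeta a'}+T^{2-\rho}\big).$$

Since $a'<1$ and $2-\rho<1/2<\zeta$, we have $Q=o(S)$. Since $\zeta(1+a')<1$ and $\zeta+2-\rho<1$, we have $SQ\ln^2T=o(T)$.

So (4) holds for large $T$, and Theorem 1 gives $\mathrm{Reg}^{\rm RE}(T)\ge T^\zeta$. This contradicts $\zeta>b$. ∎

**Corollary 2.** *Consider algorithms with disturbance $O(t^{-\rho})$, where $\rho>1$. The following hold both for arbitrary users over all games and for Roth–Erev users in $G$.*

- *The least worst-case regret exponent is $\min\{\varphi-1,\ \max\{1/2,\rho-1\}\}$.*
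- *If logarithmic regret against strict fixed users is required, the least exponent is $\max\{1/2,\rho-1\}$ for $\rho<2$. For $\rho\ge2$, no exponent below 1 is possible.*

*Proof.* For the first claim, take $a=1$ in Theorem 4. The condition $b(1+b)\ge1$ is equivalent to $b\ge\varphi-1$.

For the second, logarithmic regret gives (i) for every $a>0$. If $b<1$, choose $a$ so small that $b(1+a)<1$. Theorem 4 then forces $b\ge\max\{1/2,\rho-1\}$. For $\rho<2$, Theorem 2 attains this value. ∎

## 6 Related Work

**Signaling games.** Argiento et al. [11] and Hu, Skyrms and Tarrès [12] analyze two Roth–Erev learners who update together. The latter prove that the payoff is a submartingale. McCamish et al. [1] treat separate update times and, for general rewards, obtain the disturbed inequality studied here. These results describe particular rules and give no regret bounds. Ananthakrishnan et al. [15] design low-regret algorithms for both players of an assistance game, whereas we control only the DBMS.

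**Improving learning rules.** The zero-disturbance property is known as absolute expediency. It was studied by Lakshmivarahan and Thathachar [9] and by Börgers, Morales and Sarin [10], who relate such rules to the replicator dynamics. Denisov and Walton [7] obtain logarithmic and nearly logarithmic regret in fixed environments, using linear updates whose rate depends on the probability of each action. Damped uses this idea of a probability-dependent rate.

**Fixed and changing environments.** Bubeck and Slivkins [13] introduced algorithms that do well in both settings, and Zimmert and Seldin [5] attained the optimal orders. The closest algorithm to ours is TS-Prod of Zimmert and Marinov [6]. It combines a linear update with a bias term related to the stabilization of Fang et al. [14]. At $b=1/2$, Selective-Bonus is a close relative of TS-Prod, and the regret orders at that endpoint are theirs. Theorem 2 adds the cutoff $\varepsilon_t$ and the resulting exchange between regret and disturbance.

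**Lower bounds.** The change of measure in Lemma 2 is standard [4]. Auer and Chiang [8] show that low regret in fixed environments leaves an algorithm exposed to an action that it rarely tries, and our proof starts from the same observation. For the expected regret considered here, that observation alone gives no trade-off, because of [5]. Theorem 1 obtains one by using the user's own learning to charge renewed exploration to the disturbance.

## 7 Conclusion

A summable disturbance is compatible with optimal regret, but only if it decays slowly enough. Regret $O(\sqrt T)$ permits disturbance $O(t^{-3/2})$ and no faster power. At the rate $t^{-2}$ given by the proof in [1], logarithmic regret against strict fixed users forces nearly linear regret against some Roth–Erev user.

Our bounds are tight in their exponents. We have not optimized the logarithmic factors or the dependence on the size of the game. The lower bound uses graded rewards and query-specific candidate sets. It remains open whether Roth–Erev users are equally hard when rewards are binary or when all queries share their candidates.
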